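# Sensor Networks with Random or Fixed Links: The Budget at Which Randomization Stops Paying

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network running average consensus can spend its communication budget on a fixed set of links or on links activated at random. This paper determines how much faster the best random topology can be than the best fixed topology of the same cost. For $N$ sensors with metric link costs and a minimum spanning tree of cost $T$, we show that: (1) the gain from randomization is at most a constant depending on $\varepsilon$ once the budget exceeds $(1+\varepsilon)T\log_2\log_2N$ and $N$ is large; (2) the gain can be unbounded at $(1-\varepsilon)T\log_2\log_2N$, so the threshold is sharp; and (3) for equally spaced sensors on a line and budget $uT$, with $u\ge1$ fixed, the gain has exact order $N^{1/(2^{\lfloor u\rfloor}-1)}$. Squared distances in the plane behave differently. For every placement of the sensors, the gain is bounded as soon as the budget pays for a constant number of links across the deployment region.

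## I. Introduction

Kar and Moura [1] formulate two topology design problems for consensus with unequal link costs. In the first (FCCC), the designer buys a fixed graph. In the second (RCCC), the designer chooses link probabilities and pays the expected cost per iteration. They argue that the second should usually do better, particularly when the budget is tight. Their simulations compare an optimized random topology with a fixed radius graph, which need not be a good fixed topology.

We ask what randomization is worth when *both* topologies are optimal, and at what budget its advantage ends.

Earlier work on rounding fractional designs does not answer this question. Ghosh and Boyd [2] and Kolla et al. [3] study the convex relaxation for adding unit cost links to a given graph, and [4] shows that its integrality gap is unbounded. The closest result for unequal costs is by Lau and Zhou [5, Theorem 1.11]. They nearly maximize algebraic connectivity by rounding when the budget is at least $15NC_{\max}/\varepsilon^2$, where $C_{\max}$ is the largest link cost. Such a budget already buys a constant degree expander. On a line it is of order $NT$, whereas we show that order $T\log\log N$ suffices for a constant factor.

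A natural fixed backbone is a spanning tree of logarithmic depth, but such a tree can cost $\Omega(T\log N)$ [6]. We use much deeper, cheaper backbones. For the converse, we show that the largest algebraic connectivity of an $N$-vertex graph of fixed cutwidth $k$ has order $N^{-2^k/(2^k-1)}$. The bound of Juvan and Mohar [7] gives $O(k/N)$.

Section II sets up the problem, and Section III finds the optimal random convergence time up to a constant factor. Section IV constructs fixed topologies for metric costs. Section V proves the converse, Section VI treats squared distances, and Section VII concludes.

## II. Consensus with a Communication Budget

### A. Notation and costs

For symmetric nonnegative link weights $w$ with Laplacian $L_w$, let
$$\mathcal E_w(f)=f^TL_wf=\sum_{n<l}w_{nl}(f_n-f_l)^2,\qquad \operatorname{cost}(w)=\sum_{n<l}w_{nl}C_{nl}.$$
A graph is identified with its $0$–$1$ weights. The cost matrix is symmetric, with $C_{nn}=0$ and $0<C_{nl}<\infty$ for $n\ne l$. It is *metric* if it satisfies the triangle inequality, and *quadratic* if $C_{nl}=|p_n-p_l|^2$ for points $p_n$ of a Euclidean space. The cost of a minimum spanning tree is $T$.

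Put $\operatorname{Var}(f)=\min_y\sum_n(f_n-y)^2$. The algebraic connectivity $\lambda_2(L_w)$ is the minimum of $\mathcal E_w(f)/\operatorname{Var}(f)$ over nonconstant $f$. We write $J=\mathbf 1\mathbf 1^T$, $\Pi=I-J/N$, and
$$a_k=\frac{2^k}{2^k-1},\qquad k=1,2,\dots$$
Implied constants are absolute unless a subscript indicates otherwise.

### B. Random and fixed topologies

A design consists of a weight $\alpha$ and a symmetric matrix $P$ of link probabilities. Links are active independently of each other and across iterations. With $L(i)$ the Laplacian of the active graph,
$$\mathbf x(i+1)=W(i)\mathbf x(i),\qquad W(i)=I-\alpha L(i).$$
The design is *fixed* if every entry of $P$ is $0$ or $1$.

**Definition 1 (Convergence time, randomization gain).** The mean square convergence factor of a design is
$$\rho=\sup_{\mathbf x(0)}\limsup_{i\to\infty}\big(\mathbb E\|\Pi\mathbf x(i)\|^2\big)^{1/(2i)}.$$
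Its convergence time is $\tau=1/(1-\rho)$ if $\rho<1$, and $\infty$ otherwise. Let $\tau_R(U)$ be the infimum of $\tau$ over all designs with $\operatorname{cost}(P)\le U$, and let $\tau_F(U)$ be the infimum over the fixed ones. The *randomization gain* is $\Gamma(U)=\tau_F(U)/\tau_R(U)$.

Reference [1] measures speed by the expected spectral radius of $W-J/N$. That quantity equals $\rho$ for fixed designs, but it gives no credit to an iteration whose active graph is disconnected. We therefore work with $\rho$ itself.

## III. Preliminary Results

**Lemma 2.** Every design has $\tau\ge1/\lambda_2(L_P)$. A fixed graph $G$ of maximum degree $\Delta$, with $\alpha=1/(2\Delta)$, has $\tau=2\Delta/\lambda_2(L_G)$.

*Proof.* The second claim follows from $\lambda_N(L_G)\le2\Delta$. For the first, assume $\rho<1$. Starting from an eigenvector of $L_P$ and applying Jensen's inequality gives $\rho\ge1-\alpha\lambda_2(L_P)$. It remains to show that $\alpha<1$.

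The map $\mathcal T(X)=\mathbb E[WXW]$ is self-adjoint for the trace inner product. The quantity $\langle\Pi,\mathcal T^i\Pi\rangle$ is the sum of $\mathbb E\|\Pi\mathbf x(i)\|^2$ over the $N$ coordinate vectors $\mathbf x(0)$, so it tends to zero.

A graph with degrees $d_n$ has $\operatorname{Tr}L^2=\sum_n(d_n^2+d_n)\ge2\operatorname{Tr}L$. If $\alpha\ge1$, then
$$\langle\Pi,\mathcal T\Pi\rangle=N-1-2\alpha\,\mathbb E\operatorname{Tr}L+\alpha^2\,\mathbb E\operatorname{Tr}L^2\ge\langle\Pi,\Pi\rangle.$$
The spectral theorem and Jensen's inequality then give $\langle\Pi,\mathcal T^{2i}\Pi\rangle\ge N-1$ for all $i$, a contradiction. ∎

Define the price of one unit of algebraic connectivity,
$$\Lambda=\min\{\operatorname{cost}(w):w\ge0,\ \lambda_2(L_w)\ge1\}.$$
This is the fastest mixing Markov process problem of [8]. The choice $w_{nl}=1/N$ gives $\Lambda\le\frac1N\sum_{n<l}C_{nl}$. For metric costs $C_{nl}\le T$, so
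$$\Lambda\le(N-1)T/2.\tag{1}$$
For quadratic costs, $\operatorname{cost}(w)$ is the sum of $\mathcal E_w$ over the coordinates of the $p_n$. Hence $w_{nl}=1/N$ is optimal and, with $\bar p$ the centroid,
$$\Lambda=\frac1N\sum_{n<l}C_{nl}=\sum_n|p_n-\bar p|^2.\tag{2}$$

**Lemma 3.** For metric or quadratic costs, there is a symmetric stochastic matrix $K$ with $\frac12\Pi\preceq I-K\preceq I$ and $\operatorname{cost}(K)\le\Lambda$.

*Proof.* For quadratic costs take $K=J/N$. For metric costs let $w$ attain $\Lambda$, and take $K=(I+L_w)^{-1}=\int_0^\infty e^{-t}e^{-tL_w}dt$. This matrix is symmetric and stochastic, and it has the stated spectrum. From $K=I-KL_w$,
$$\sum_lK_{nl}C_{nl}=\sum_{m,l}K_{nm}w_{ml}(C_{nl}-C_{nm})\le\sum_{m,l}K_{nm}w_{ml}C_{ml}.$$
Summing over $n$ gives $\operatorname{cost}(K)\le\operatorname{cost}(w)$. ∎

**Theorem 4.** For metric or quadratic costs and every $U>0$,
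$$\max(1,\Lambda/U)\le\tau_R(U)\le12\max(1,\Lambda/U).$$

*Proof.* A design of cost at most $U$ has $\lambda_2(L_P)\le U/\Lambda$, so Lemma 2 gives the lower bound.

For the upper bound, take $\theta=\min(1,U/\Lambda)$, $P_{nl}=\theta K_{nl}$ for $n\ne l$, and $\alpha=1/3$. Then $L_P=\theta(I-K)\preceq I$. Independence of the links gives $\mathbb EL^2\preceq L_P^2+2L_P\preceq3L_P$, so
$$\mathbb EW^2\preceq I-L_P/3.\tag{3}$$
Thus $\rho^2\le1-\theta/6$ and $\tau\le12/\theta$. ∎

## IV. Fixed Topologies: Metric Costs

The construction has two parts. A backbone connects all sensors to about $N/s$ hubs, and an expander connects the hubs.

### A. The backbone

Fix $k\ge1$ and a power of two $s\le N$.

**Lemma 5.** There are powers of two $1=m_0<\dots<m_h=s$, with $h\le k$, such that $\sum_{j<h}m_{j+1}^2/m_j\le8s^{a_k}$.

*Proof.* Let $B$ be the least power of two with $B\ge s^{a_k-1}$, and put $M_i=s/(2^iB^{2^i-1})$. Then $M_0=s$, $M_k<1$, and $M_i^2/M_{i+1}=2^{1-i}Bs$. Let $h$ be the first index with $M_h\le1$. Set $m_0=1$ and $m_j=M_{h-j}$ for $1\le j\le h$. The sum is at most $4Bs\le8s^{a_k}$. ∎

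We build one layer of links for each scale. An arbitrary tour of the spanning tree would cost up to $2T$ per layer. The sharp threshold requires $T$ per layer, which we obtain using heavy paths [9].

Root a minimum spanning tree. Number the sensors in depth first preorder, always visiting a child with the largest subtree last. The subtree of $v$ is then an interval $I_v$, and
$$\sum_nC_{n,n+1}\le2T.\tag{4}$$
For $2\le m\le N$, call $n$ an *$m$-break* if it is the right end of some $I_v$ with $|I_v|\ge m$. In particular, $N$ is an $m$-break. Cutting after each $m$-break divides $\{1,\dots,N\}$ into *$m$-pieces*.

**Lemma 6.** Every $m$-piece has at least $m$ sensors.

*Proof.* Let $n$ be an $m$-break, and let $I_v$ be the smallest subtree of size at least $m$ ending at $n$. The subtree of the last child of $v$ also ends at $n$, so it has fewer than $m$ sensors. By the visiting order, so does every proper subtree of $I_v$. Subtrees are nested or disjoint, so $I_v$ contains no other $m$-break. The piece ending at $n$ therefore contains $I_v$. ∎

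Given a shift $\sigma\in\{0,\dots,s-1\}$, let $S_0=\{1,\dots,N\}$ and
$$S_j=\{n\in S_0:n+\sigma\equiv m_j/2\pmod{m_j}\},\qquad1\le j\le h.$$
The sets $S_1,\dots,S_h$ are disjoint. The *hubs* $S=S_h$ are the sensors in one residue class modulo $s$.

For $0\le j<h$, the layer $G_j$ joins consecutive elements of $S_j\cup S_{j+1}$ inside each $m_{j+1}$-piece. Let $G^\sigma$ be the union of the layers. Each sensor, and hence each link, lies in at most three layers. Thus $G^\sigma$ has maximum degree at most $6$.

**Lemma 7.** For every $\sigma$ there is a map $r:S_0\to S$, with fibers of size at most $4s$, such that for all $f$,
$$\|f-f\circ r\|^2\le96\,s^{a_k}\,\mathcal E_{G^\sigma}(f).$$

*Proof.* Let $\pi_j$ send $n\in S_j$ to a nearest element of $S_{j+1}$ in its $m_{j+1}$-piece. By Lemma 6 this element exists, and $|\pi_j(n)-n|<m_{j+1}$.

Put $b=m_{j+1}/m_j$. An interval that avoids $S_{j+1}$ contains at most $b$ elements of $S_j$. So the path in $G_j$ from $n$ to $\pi_j(n)$ has at most $b$ links, and each link lies on at most $b$ such paths. By Cauchy–Schwarz,
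$$\sum_{n\in S_j}(f_n-f_{\pi_j(n)})^2\le b^2\mathcal E_{G_j}(f).$$

The map $r_j=\pi_{j-1}\circ\dots\circ\pi_0$, with $r_0$ the identity, changes each index by less than $2m_j$. Its fibers therefore have size at most $4m_j$, and
$$\|f\circ r_j-f\circ r_{j+1}\|^2\le4\frac{m_{j+1}^2}{m_j}\mathcal E_{G_j}(f).$$
Take $r=r_h$. The triangle inequality, Cauchy–Schwarz and Lemma 5 give $\|f-f\circ r\|^2\le32s^{a_k}\sum_j\mathcal E_{G_j}(f)$. The last sum is at most $3\mathcal E_{G^\sigma}(f)$. ∎

**Lemma 8.** For some $\sigma$, $\operatorname{cost}(G^\sigma)\le(k+10)T$.

*Proof.* Charge each link to the tree path between its ends. The tree edge above $v$ is charged once for each link with exactly one end in $I_v$. It suffices to show that, for uniform $\sigma$, the expected number of these links is at most $k+10$.

A layer has at most one such link across each end of $I_v$. If $m_{j+1}\le|I_v|$, the right end is an $m_{j+1}$-break, so $G_j$ contributes at most one. The first layer with $m_{j+1}>|I_v|$ contributes at most two.

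Each later layer has $m_j>|I_v|$. It contributes nothing unless $I_v$ meets $S_j\cup S_{j+1}$, which has probability at most $2|I_v|/m_j$. The expected total from these layers is at most $\sum_{m_j>|I_v|}4|I_v|/m_j\le8$. ∎

### B. Connecting the hubs

We use the following theorem of Kyng, Luh and Song [10, Theorem 1.4]. If $\xi_e$ are independent real random variables with finite support and $z_e$ are real vectors, then some outcome satisfies
$$\Big\|\sum_e(\xi_e-\mathbb E\xi_e)z_ez_e^T\Big\|\le4\Big\|\sum_e\mathbb E(\xi_e-\mathbb E\xi_e)^2\,(z_ez_e^T)^2\Big\|^{1/2}.\tag{5}$$
Its use under a cost constraint follows [5, Theorem 1.9].

**Lemma 9.** Let $V\ge\max(T,\Lambda/s)$. There is a graph $H$ on $S$ with maximum degree $O(1)$ and cost $O(V)$ such that $\operatorname{Var}(y)\le24\,\mathcal E_H(y)$ for all $y\in\mathbb R^S$.

*Proof.* We may assume $|S|\ge2$. Assign each index to a nearest hub in the numbering. This gives intervals $A_u\ni u$ with $s/2\le|A_u|\le2s$. With $K$ from Lemma 3, put
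$$\kappa_{uv}=\frac1s\sum_{n\in A_u,\ l\in A_v}K_{nl},\qquad u\ne v.$$
Applying Lemma 3 to functions that are constant on each $A_u$ gives
$$\tfrac14\operatorname{Var}(y)\le\mathcal E_\kappa(y)\le2\|y\|^2.$$
The triangle inequality and (4) give
$$\operatorname{cost}(\kappa)\le\frac1s\Big(\operatorname{cost}(K)+\sum_u\sum_{n\in A_u}C_{nu}\Big)\le V+4T\le5V.$$

For a pair of hubs $e=\{u,v\}$, let $z_e=(\mathbf e_u-\mathbf e_v,\sqrt{C_{uv}/(5V)})\in\mathbb R^S\times\mathbb R$. Then $\|z_e\|^2\le3$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks, so $\|\sum_e\kappa_ez_ez_e^T\|\le3$.

Let $q=96^2$, and let $\xi_e\in\{\lfloor q\kappa_e\rfloor,\lceil q\kappa_e\rceil\}$ be independent with means $q\kappa_e$. Their variances are at most $q\kappa_e$, so the right side of (5) is at most $12\sqrt q=q/8$. We obtain integer weights $\xi$ with
$$\lambda_2(L_\xi)\ge q/8,\qquad\|L_\xi\|\le3q,\qquad\operatorname{cost}(\xi)\le6qV.$$
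All weights and weighted degrees are at most $3q$. The support $H$ of $\xi$ therefore has the stated properties. ∎

### C. Convergence time

The next theorem shows that each additional $T$ of budget at least halves the excess exponent $a_k-1$.

**Theorem 10.** There is an absolute constant $c_0\ge1$ such that, for every metric cost, integer $k\ge1$ and $V\ge T$,
$$\tau_F(kT+c_0V)=O\big(\max(1,\Lambda/V)^{a_k}\big)=O\big(\tau_R(V)^{a_k}\big).$$

*Proof.* Let $s$ be the least power of two with $s\ge\max(1,\Lambda/V)$. By (1), $s\le N$. Take $G=G^\sigma\cup H$ from Lemmas 8 and 9. It has bounded degree and cost at most $kT+O(V)$. By Lemmas 7 and 9,
$$\operatorname{Var}(f)\le2\|f-f\circ r\|^2+8s\operatorname{Var}(f|_S)\le384\,s^{a_k}\mathcal E_G(f).$$
Now apply Lemma 2 and Theorem 4. ∎

**Corollary 11.** Let the costs be metric, $N\ge4$ and $0<\varepsilon\le1$. If
$$U\ge T\max\{(1+\varepsilon)\log_2\log_2N,\ 2c_0/\varepsilon\},$$
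then $\Gamma(U)=O(1/\varepsilon)$. The same holds with $N$ replaced by $R=\max(4,\Lambda/T)$.

*Proof.* By (1), $R\le N$, so it suffices to prove the second claim. Take $k=\lfloor\log_2\log_2R\rfloor$ and $V=\varepsilon U/(2c_0)\ge T$. Then $kT+c_0V\le U$. Since $a_k-1\le4/\log_2R$, we have $\max(1,\Lambda/V)^{a_k-1}\le16$. Theorems 10 and 4 give
$$\tau_F(U)=O(\max(1,\Lambda/V))=O(\tau_R(U)/\varepsilon).\qquad∎$$

## V. Sharpness: Sensors on a Line

### A. A spectral bound

For a graph on consecutive integers, a *cut* is a gap between $t$ and $t+1$. A link crosses it if its ends lie on opposite sides.

**Lemma 12.** Let $b-a=n\ge2$. Suppose each cut between $a$ and $b$ is crossed by at most $k\ge1$ links of a multigraph. Then some $f\ne0$ supported strictly between $a$ and $b$ has $\mathcal E(f)\le14k\,n^{-a_k}\|f\|^2$.

*Proof.* We use induction on $k$. The *span* of a link is the number of these cuts that it crosses. The spans sum to at most $kn$. Put $m=n^{2-a_k}\ge1$.

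If every span is at most $m$, take $f_t=\max(0,\min(t-a,b-t))$. Then $\mathcal E(f)\le mkn$ and $\|f\|^2\ge n^3/14$, as required.

Otherwise, some link crosses all the cuts of a subinterval $[a',b']$ with $b'-a'>m$. Deleting it does not change $\mathcal E(f)$ for $f$ supported strictly between $a'$ and $b'$. If $k=1$, every such $f$ has $\mathcal E(f)=0$. If $k>1$, induction gives such an $f$ with
$$\mathcal E(f)\le14(k-1)m^{-a_{k-1}}\|f\|^2.$$
This suffices because $(2-a_k)a_{k-1}=a_k$. ∎

**Lemma 13.** If a graph on $\{1,\dots,N\}$ has $M\ge4$ cuts that are each crossed by at most $k$ links, then $\lambda_2\le175\,k\,M^{-a_k}$.

*Proof.* Put $n=\lfloor M/2\rfloor\ge2M/5$. Choose $2n$ of these cuts, and contract the blocks they determine to vertices $0,\dots,2n$. Apply Lemma 12 to $[0,n]$ and $[n,2n]$, and lift both functions to the original graph. Lifting preserves $\mathcal E$ and does not decrease norms.

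The two supports are disjoint, so every nonzero linear combination has Rayleigh quotient at most $28k\,n^{-a_k}$. One such combination is orthogonal to $\mathbf 1$. ∎

### B. The randomization gain

**Theorem 14.** Let $C_{nl}=|n-l|$, so that $T=N-1$.

1. For fixed real $u\ge1$, as $N\to\infty$,
$$\tau_R(uT)=\Theta_u(N),\qquad\Gamma(uT)=\Theta_u\big(N^{1/(2^{\lfloor u\rfloor}-1)}\big).$$
2. For fixed $0<\varepsilon<1$, large $N$, and $1\le u\le(1-\varepsilon)\log_2\log_2N$,
$$\Gamma(uT)\ge2^{(\log_2N)^\varepsilon/3}.$$

*Proof.* The cost is also quadratic, with $p_n=\mathbf e_1+\dots+\mathbf e_n$. By (2), $\Lambda=(N^2-1)/6$, and Theorem 4 gives the order of $\tau_R$.

The cost of a graph is its total number of cut crossings. If this is at most $uT$, then the number of cuts crossed by at most $k$ links satisfies
$$M\ge(N-1)\frac{k+1-u}{k+1}.\tag{6}$$
With $k=\lfloor u\rfloor$, Lemmas 2 and 13 give $\tau_F(uT)=\Omega_u(N^{a_k})$.

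For the matching upper bound, use the backbone of Section IV-A, rooted at sensor $1$. Let $s$ be the largest power of two not exceeding $N$, and take $\sigma=s/2$. The only hub is sensor $s$. Each layer crosses each cut at most once, so the cost is at most $kT$. Lemmas 2 and 7 give $\tau_F(kT)=O(N^{a_k})$. This proves part 1.

For part 2, take $k=\lceil u\rceil$ in (6). Then $M\ge(N-1)/(k+1)$, so $\tau_F(uT)=\Omega(N^{a_k}/k^3)$. Since $\tau_R(uT)=O(N)$, we get $\Gamma(uT)=\Omega(N^{2^{-k}}/k^3)$. The claim follows from $2^k\le2(\log_2N)^{1-\varepsilon}$. ∎

Thus the gain on the line is a staircase. Its order is $N,N^{1/3},N^{1/7},\dots$ for $u$ in $[1,2),[2,3),[3,4),\dots$. Corollary 11 and Theorem 14 together place the threshold for metric costs at $T\log_2\log_2N$, including the leading constant.

The cutwidth of a graph is the minimum, over vertex orderings, of the largest number of links crossing a cut. Lemma 13 and the backbone just used therefore prove the cutwidth statement of Section I.

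**A note on general costs.** Corollary 11 needs an assumption on $C$. Let the links of a path cost $1$ and all other links cost $N^2$, and take $U=N^2-1=(N+1)T$. The only connected fixed topology is the path, so $\tau_F=\Omega(N^2)$. The design $P_{nl}=N^{-2}$ is affordable and has $\tau\le6N$ by (3). The gain is still $\Omega(N)$.

## VI. Fixed Topologies: Squared Distances in the Plane

We now take the propagation model used in the simulations of [1], with every link allowed.

The Hilbert curve is Hölder continuous with exponent $1/2$. Hence sensors in a square of side $\ell$ can be given parameters $t_n\in[0,1]$ with $C_{nl}=O(\ell^2|t_n-t_l|)$. As in spacefilling curve heuristics [11], we sort by $t_n$ and call this the *Hilbert order*. The path in this order costs $O(\ell^2)$.

### A. A backbone of bounded cost

In the plane, a single mesh can serve all scales at once. The mesh below is a Whitney type balanced quadtree.

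**Lemma 15.** There is an absolute constant $A$ with the following property. Any $s$ sensors in a square of side $\ell$ carry a graph of maximum degree at most $A$ and cost at most $A\ell^2$, with a root $o$ of degree at most $2$, such that for all $f$,
$$\sum_n(f_n-f_o)^2\le As\,\mathcal E(f).$$

*Proof.* Scale to $\ell=1$ and use induction on $s$. For $s$ below a large absolute constant, a path works. Otherwise put $d=\lceil\frac12\log_2s\rceil\ge4$ and $t=2^{-d}s\in(\sqrt s/2,\sqrt s]$. No implied constant below depends on $A$.

*Step 1: Cells.* Start with the unit square. Split a cell $Q$ of depth less than $d$ into four whenever the concentric closed square $3Q$ contains at least $t$ sensors. Assign each sensor of $Q$ to one child containing it. Write $s_Q$ for the number of sensors of $Q$, $\ell_Q$ for its side, and $\hat Q$ for its parent. There are $O(s/t)$ cells at each depth, so $O(d\sqrt s)$ in all.

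Touching leaves differ in depth by at most one. Indeed, if $Q'$ touches $Q$ and is at least two levels deeper, then $3\hat Q'\subset3Q$, so $Q$ is split.

Call a cell of depth $j\ge4$ *heavy* if $s_Q\ge2^{-j}s$. The *stop cells* are the maximal cells among the heavy cells and the leaves. They tile the square. A stop cell that is not heavy has $s_Q<t$. If $Q$ has depth $j$ and is a stop cell or an ancestor of one, then
$$s_Q\le16\cdot2^{-j}s.\tag{7}$$
This is trivial for $j\le4$, and for $j>4$ it holds because $\hat Q$ is not heavy.

*Step 2: The mesh.* The *funnel* of $Q$ is the binary tree of cells contained in $Q$ that touch its bottom side. A cell is *active* if it is a leaf, or belongs to the funnel of the unit square or of a stop cell. The funnel of an active cell consists of active cells.

Give each active cell its own sensor, called its *host*. The host of the unit square is arbitrary and is the root $o$. Choose the host of any other $Q$ in $3\hat Q$, in order of increasing depth. At each depth up to that of $Q$, only $O(1)$ cells can have taken a sensor of $3\hat Q$. For large $s$ this leaves one of its at least $t$ sensors available.

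Link the hosts of leaves that share a boundary segment. Also link the hosts of parent and child in each of the above funnels. These *mesh links* have bounded degree, and a mesh link at $Q$ costs $O(\ell_Q^2)$. The leaves tile the square, and the funnel of $Q$ costs $O(\ell_Q^2\sum_i2^i4^{-i})$. So the mesh costs $O(1)$.

*Step 3: The other sensors.* In a stop cell $Q$ that is not heavy, join the nonhost sensors by a path in Hilbert order. Link one end to the host of $Q$.

In a heavy stop cell $Q$ of depth $j$, divide the nonhost sensors into at most $\lceil2^js_Q/s\rceil$ groups, each of size at most $\lceil2^{-j}s\rceil\le s/8$. By (7) there are at most $16$ groups. Apply the induction hypothesis to each group in the square $Q$, and link its root to the host of $Q$.

Hosts have bounded degree, group roots have degree at most $3$, and $o$ has degree $2$. The total cost is at most
$$O(1)+A\sum_{Q\text{ heavy stop}}\frac{2^{j+1}s_Q}{s}\,4^{-j}\le O(1)+\frac A8,$$
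where $j\ge4$ is the depth of $Q$. The degree and cost bounds follow for large $A$.

*Step 4: Estimates on the mesh.* Let $f_Q$ be the value of $f$ at the host of $Q$. Let $F$ be the step function equal to $f_Q$ on each leaf $Q$, and let $\bar F_Q$ be its mean over a cell $Q$. Let $\mathcal E_Q$ be the part of $\mathcal E=\mathcal E(f)$ due to mesh links between cells contained in $Q$.

Let $\mathcal V_Q$ be the sum, over adjacent leaves in $Q$, of the absolute jump of $F$ times the length of the common boundary. The squares of these lengths sum to at most $4\ell_Q^2$, so $\mathcal V_Q\le2\ell_Q\sqrt{\mathcal E_Q}$.

Join two independent uniform points $z,z'$ of $Q$ by a horizontal and a vertical segment. This shows that $\mathbb E|F(z)-F(z')|\le\mathcal V_Q/\ell_Q$. Consequently,
$$|\bar F_{Q'}-\bar F_Q|\le8\sqrt{\mathcal E_Q}\quad\text{for each child }Q'\text{ of }Q.\tag{8}$$

Using vertical segments, the mean of $F$ along the bottom side of $Q$, taken from inside, is within $2\sqrt{\mathcal E_Q}$ of $\bar F_Q$. If $Q$ is active, telescoping down its funnel shows that the same mean differs from $f_Q$ by at most
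$$\sum_{Q'\ne Q\text{ in the funnel}}\frac{\ell_{Q'}}{\ell_Q}|f_{Q'}-f_{\hat Q'}|\le\Big(\sum_{i\ge1}2^i4^{-i}\Big)^{1/2}\sqrt{\mathcal E_Q}=\sqrt{\mathcal E_Q}.$$
Therefore
$$|f_Q-\bar F_Q|\le3\sqrt{\mathcal E_Q}\quad\text{for each active }Q.\tag{9}$$

*Step 5: Summation.* By (8) and (9), the value at every host differs from $f_o$ by $O(d\sqrt{\mathcal E})$. The hosts thus contribute $O(d^3\sqrt s\,\mathcal E)=O(s\mathcal E)$ to the required sum.

Let $Q(n)$ be the stop cell of sensor $n$. Telescope $f_{Q(n)}-f_o$ through the means $\bar F$ over $Q(n)$ and its ancestors, and regard each term as a vector indexed by $n$. By (9), the two end terms have norm $O(\sqrt{s\mathcal E})$. By (7), (8) and the disjointness of cells of equal depth, the step from depth $j$ has norm $O(\sqrt{2^{-j}s\mathcal E})$. Summing these norms gives
$$\sum_n(f_{Q(n)}-f_o)^2=O(s\mathcal E).$$

It remains to bound $\sum(f_n-f_{Q(n)})^2$ over nonhost sensors. The paths contribute at most $t^2\mathcal E\le s\mathcal E$. By induction, the groups and their attaching links contribute at most $2(A+1)(s/8)\mathcal E$. Altogether,
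$$\sum_n(f_n-f_o)^2\le(A/2+O(1))\,s\mathcal E\le As\,\mathcal E$$
for large $A$. ∎

### B. The randomization gain

**Theorem 16.** There is an absolute constant $c_1$ such that, for every placement of sensors in a square of side $D$, with $C_{nl}=|p_n-p_l|^2$, and every $U\ge c_1D^2$, we have $\Gamma(U)=O(1)$. Both $\tau_F(U)$ and $\tau_R(U)$ are of order
$$1+\frac1U\sum_n|p_n-\bar p|^2.$$

*Proof.* Let $V\ge D^2$ and $s=\lceil\Lambda/V\rceil$. By (2), $\Lambda\le ND^2/2$, so $s\le N$. Divide the Hilbert order into consecutive blocks $B$ of between $s$ and $2s$ sensors. Their diameters $\delta_B$ satisfy $\sum_B\delta_B^2=O(D^2)$. Apply Lemma 15 to each block, at total cost $O(D^2)$.

Join the roots $o_B$ by a graph of bounded degree whose algebraic connectivity is bounded below by a positive constant. Such expanders exist in every size [12]; a single root needs no links. We have $|p_n-p_l|^2\le2|p_n-\bar p|^2+2|p_l-\bar p|^2$ and
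$$|p_{o_B}-\bar p|^2\le2\delta_B^2+\frac2s\sum_{n\in B}|p_n-\bar p|^2.$$
So the expander costs $O(D^2+\Lambda/s)=O(V)$.

The whole graph has bounded degree and costs at most $c_1V$ for an absolute $c_1$. It satisfies
$$\operatorname{Var}(f)\le2\sum_B\sum_{n\in B}(f_n-f_{o_B})^2+4s\operatorname{Var}(f|_{\text{roots}})=O(s)\,\mathcal E(f).$$
Take $V=U/c_1$, and apply Lemma 2 and Theorem 4. ∎

The order $D^2$ cannot be lowered. With two tight clusters at opposite corners, no connected graph costs at most $D^2$, while $\tau_R(D^2)$ is finite.

## VII. Conclusions

For metric costs, random links can speed up consensus by a power of $N$ when the budget is a fixed multiple of the spanning tree cost. On a line, the exponent drops by more than half with each additional spanning tree's worth of budget. Over all metrics, the gain becomes bounded at the sharp threshold $T\log_2\log_2N$. For squared distances in the plane, the price of a constant number of long links suffices. Above these budgets, the value $\Lambda$ of one semidefinite program determines the optimal FCCC convergence time up to a constant factor.

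The constants are large and have not been optimized, and the rounding in Lemma 9 is an existence argument. The results do not cover forbidden links or path loss exponents above one other than two.
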